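# Gaussian Innovations Are Least Favorable for Clustering ARMA Time Series: The Minimax Error Exponent over All Continuous Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Individuals whose time series share the same dynamics can still have very different noise. We consider $I$ series of length $n$ from a known number of clusters, each holding a positive share of the individuals. The clusters have distinct, unknown, causal and invertible ARMA filters, with bounded orders and roots bounded away from the unit circle. Each individual has independent, identically distributed innovations from its own unknown continuous distribution, with no density, moment or tail condition. We prove that, as $n,I\to\infty$, the minimax expected fraction of misclustered individuals is $\exp\{-n(C+o(1))\}$, where $C$ is the smallest Chernoff information rate between two clusters under standard normal innovations. The threshold for exact recovery is $n=(\log I)/C$. One rank-based procedure attains these limits, and its exponent is strictly larger when the innovation laws stay away from the normal family. In contrast, every procedure based on a fixed number of sample autocovariances has at best polynomially small worst-case error under Student $t$ innovations. The main tool is a deterministic inequality of Brascamp–Lieb type for the ranks of two residual sequences.

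## 1 Introduction

Sensors, health records and surveillance systems produce one time series for each of many individuals. Clustering them allows information to be pooled, but the individuals differ in more than their dynamics. One series may be nearly Gaussian, a second skewed, and a third dominated by rare shocks. How long must the series be before the clusters can be recovered, and how much does the unknown noise add to that length?

Model-based methods fit a mixture of autoregressive (AR) or autoregressive moving average (ARMA) models (Xiong and Yeung, 2002). Feature-based methods compare fitted coefficients or spectra (Piccolo, 1990; Kakizawa et al., 1998). Ren and Barnett (2020), our starting point, combine the two through a Wishart mixture for autocovariance matrices. Their model gives each individual its own innovation variance, and they emphasize that the method uses only second moments. Their consistency theorem concerns Gaussian innovations with a common variance in each cluster, and gives no error rate.

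Other guarantees trade precision against generality. Khaleghi et al. (2016) cluster stationary ergodic processes consistently, without rates. Quantitative bounds are available under tail conditions (Bonhomme and Manresa, 2015; Dzemski and Okui, 2020) or Gaussian noise (Chen and Poor, 2022). For two known stationary Gaussian processes, the best error exponent is the Chernoff information rate (Kazakos and Papantoni-Kazakos, 1980).

The theory of ranks suggests that the Gaussian case may be the hardest. Chernoff and Savage (1958) showed that normal-score tests never lose Pitman efficiency to the $t$ test. Hallin (1994) and Hallin and Paindaveine (2004) proved serial versions. These results concern a fixed regular density and alternatives at distance $n^{-1/2}$. Clustering needs fixed alternatives, exponentially small errors, and a bound that is uniform in the innovation law, since every individual brings a new one.

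We prove such a bound over all continuous laws, including singular ones and laws that change with $n$. The minimax exponent is the same as if all innovations were standard normal and all filters were known. The reason is a deterministic fact. For any data sequence, the residual ranks under two different filters cannot both be close to serially independent, and the unavoidable dependence is the Gaussian Chernoff information.

Several ingredients are classical. Testing by empirical entropy goes back to Hoeffding (1965), with time series versions in Ryabko and Astola (2006). Choosing a filter by an entropy criterion goes back at least to Donoho (1981). Gaussian extremality comes from the inequality of Brascamp and Lieb (1976), in the normalization of Ball (1989); Carlen and Cordero-Erausquin (2009) give its entropy form. We adapt the transport proof of Barthe (1998). The new work is to carry that proof over to ranks, whose limits need not have any underlying density or common scale.

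Section 2 describes the model, the procedure and the competing methods. Section 3 states the results, Section 4 discusses their limits, and the Appendix contains the proofs.

## 2 Methods

### 2.1 ARMA Processes and Notation

Fix orders $p,q$ with $d=p+q\ge1$, and fix $\varrho\in(0,1)$. Call a real polynomial *stable* if it has the form $\prod_j(1-\varrho_jz)$ with all $|\varrho_j|\le\varrho$. Let $\Theta$ be the compact set of pairs $\theta=(\phi,\vartheta)$ of stable polynomials of degrees at most $p$ and $q$. Common factors are allowed.

Individual $i\in\{1,\dots,I\}$ has a label $z_i\in\{1,\dots,G\}$, where $G\ge2$. We observe $y_{i,1-p},\dots,y_{i,n}$, which satisfy
$$
\phi_{z_i}(B)\,y_{it}=\vartheta_{z_i}(B)\,\varepsilon_{it},\qquad t=1,\dots,n, \tag{1}
$$
where $B$ is the lag operator. The vectors $\varepsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{in})$ are independent. The entries of $\varepsilon_i$ are i.i.d. with a continuous distribution function $F_i$, which absorbs the individual's intercept and scale. The initial values $y_{it},\varepsilon_{it}$, $t\le0$, are arbitrary random variables, so stationary series are included.

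Put $f_\theta(\omega)=|\vartheta(e^{\mathrm i\omega})/\phi(e^{\mathrm i\omega})|^2$. The Gaussian Chernoff information rate is
$$
C(\theta,\tilde\theta)=\max_{0\le\lambda\le1}\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(\lambda+(1-\lambda)\frac{f_\theta(\omega)}{f_{\tilde\theta}(\omega)}\Big)\,d\omega . \tag{2}
$$
Let $\operatorname{dist}(\theta,\tilde\theta)=\sup_\omega|\log f_\theta-\log f_{\tilde\theta}|$. The function $C$ is continuous, symmetric and $\tfrac12$-Lipschitz in each argument for $\operatorname{dist}$. It vanishes exactly when $\operatorname{dist}$ does.

We write $C_{\min}=\min_{g\ne h}C(\theta_g,\theta_h)$. The loss $\ell(\hat z,z)$ is the fraction of wrong labels, minimized over relabelings of the clusters. The *distance from normality* of a distribution function is its supremum distance from the family of nondegenerate normal distribution functions.

### 2.2 Clustering by Residual Ranks

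#### 2.2.1 The rank statistic

For $n\ge16$, let $k$ be the largest integer with $2^{k(k+1)}\le\sqrt n$, and put $L=2^k$. Given $x\in\mathbb R^n$, rank its entries, breaking ties in time order, and set $\xi_t=\lceil L\operatorname{rank}(x_t)/n\rceil$. Define
$$
M(x)=\log L-\widehat{\mathrm{Ent}}(\xi_t\mid\xi_{t-1},\dots,\xi_{t-k})\ \ge 0. \tag{3}
$$
The conditional entropy is computed from the empirical distribution of the $n$ cyclic blocks of length $k+1$. Large values of $M$ indicate serial dependence.

Call $x\in\mathbb R^n$ a *$\theta$-residual* of $y$ if $\vartheta(B)x_t=\phi(B)y_t$ for $1\le t\le n$, for some starting values $x_{1-q},\dots,x_0$. Let $M_i(\theta)$ be the smallest value of $M$ among the $\theta$-residuals of $y_i$. For an AR model there is only one residual. In all cases $M_i(\theta_{z_i})\le M(\varepsilon_i)$.

#### 2.2.2 Pooling and assignment

Put $\tau=\min(n,I)^{-1/4}$.

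1. Each individual forms the region $\mathcal R_i=\{\theta\in\Theta:M_i(\theta)\le\tau\}$.
2. Let $\mathcal P$ be the set of parameters lying in at least $\tau I$ of these regions.
3. Each individual chooses $\hat\theta_i\in\mathcal P$ minimizing $M_i$.
4. Single linkage under $\operatorname{dist}$ splits $\hat\theta_1,\dots,\hat\theta_I$ into $G$ groups, which define $\hat z$.

If $\mathcal P$ is empty, the output is arbitrary. The function $M_i$ takes finitely many values and has semialgebraic level sets in $(y_i,\theta)$. Minimizers therefore exist and can be chosen measurably.

### 2.3 Competing Methods

Fix $K\ge1$, and let
$$
\mathbf S_i=\Big(n^{-1}\sum_{t=1}^{n-l}y_{it}y_{i,t+l}\Big)_{0\le l<K}.
$$
An *autocovariance method* is any procedure, possibly randomized, that uses the data only through $\mathbf S_1,\dots,\mathbf S_I$. This class contains the Wishart mixture of Ren and Barnett (2020) with random initialization. It also contains clustering by a fixed number of autocorrelations, partial autocorrelations or Yule–Walker coefficients computed from $\mathbf S_i$.

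## 3 Results

### 3.1 Asymptotic Results

We begin with a standard counting bound.

**Lemma 3.1.** *If $\varepsilon\in\mathbb R^n$ has i.i.d. continuous entries, then $\Pr(M(\varepsilon)\ge s)\le(n+1)^{3\sqrt n}e^{-ns}$ for all $s\ge0$.*

The true filter is thus unlikely to leave dependent ranks. The next theorem, which involves no probability, says what a second filter can do.

**Theorem 3.2.** *There is a sequence $\delta_n\to0$, depending only on $p,q,\varrho$, with the following properties. Let $y$ be any real sequence, let $\theta,\tilde\theta\in\Theta$, and let $x,\tilde x\in\mathbb R^n$ be a $\theta$-residual and a $\tilde\theta$-residual of $y$.*

*(a) We have*
$$
\max\{M(x),M(\tilde x)\}\ \ge\ C(\theta,\tilde\theta)-\delta_n .
$$

*(b) For each $\eta>0$ there are $\eta'>0$ and $n_0$, depending only on $\eta,p,q,\varrho$, such that the maximum is at least $C(\theta,\tilde\theta)+\eta'$ whenever $n\ge n_0$, $C(\theta,\tilde\theta)\ge\eta$, $x$ has no ties, and the empirical distribution of $x$ has distance at least $\eta$ from normality.*

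Suppose that we decide between two known filters by choosing the smaller value of $M_i$. By part (a), an error forces $M(\varepsilon_i)\ge C-\delta_n$. By Lemma 3.1, this has probability at most $e^{-n(C-o(1))}$ under every continuous law. Pooling extends the bound to unknown filters.

**Theorem 3.3.** *Fix $G$, $c_0>0$ and $0<\beta<1/G$. Assume (1), with $\theta_1,\dots,\theta_G\in\Theta$, $C_{\min}\ge c_0$, and at least $\beta I$ individuals in every cluster. Let $n,I\to\infty$ at any relative rate. The procedure of Section 2.2 has the following properties, uniformly over the filters, labels, initial values and continuous laws $F_1,\dots,F_I$.*

*(a) $\mathbb E\,\ell(\hat z,z)\le\exp\{-n(C_{\min}-o(1))\}$.*

*(b) If $n\ge(1+\eta)(\log I)/C_{\min}$ for a fixed $\eta>0$, then $\Pr(\ell(\hat z,z)=0)\to1$.*

*(c) For each $\eta>0$ there is $\eta'>0$ such that, if every $F_i$ has distance at least $\eta$ from normality, then $\mathbb E\,\ell(\hat z,z)\le\exp\{-n(C_{\min}+\eta')\}$ for all large $n$ and $I$.*

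### 3.2 Lower Bounds and Comparison with Competing Methods

**Theorem 3.4.** *Fix $\theta_1,\dots,\theta_G\in\Theta$ with $C_{\min}>0$, and fix $0<\beta<1/G$. Take zero initial values, and let $n,I\to\infty$. Extrema below are over label vectors with at least $\beta I$ individuals in every cluster. Procedures may know the filters and the innovation law.*

*(a) If all innovations are standard normal, every procedure satisfies*
$$\max_z\mathbb E\,\ell(\hat z,z)\ge\exp\{-n(C_{\min}+o(1))\}.$$
*If $n\le(1-\eta)(\log I)/C_{\min}$ for a fixed $\eta>0$, then $\min_z\Pr(\ell(\hat z,z)=0)\to0$.*

*(b) Suppose all innovations have a fixed Student $t$ law with more than two degrees of freedom. For each $K$ there is $A<\infty$ such that every autocovariance method satisfies $\max_z\mathbb E\,\ell(\hat z,z)\ge n^{-A}$. If $I/n^A\to\infty$, then $\min_z\Pr(\ell(\hat z,z)=0)\to0$.*

Theorems 3.3 and 3.4(a) identify the minimax exponent as $C_{\min}$ and the exact recovery threshold as $(\log I)/C_{\min}$. For example, two AR(1) clusters with coefficients $\pm\rho$ have $C_{\min}=\frac12\log(1+\rho^2)$. The threshold over all continuous laws is then $2\log I/\log(1+\rho^2)$.

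Theorem 3.4(b) shows the price of keeping only second moments. Under Student $t$ innovations, autocovariance methods need series whose length is a power of $I$, while logarithmic length suffices for ranks.

## 4 Conclusion

For clustering the ARMA series of model (1), arbitrary individual-specific continuous innovation laws cost nothing in the minimax error exponent. Only laws close to the normal family can make the problem as hard as the Gaussian one.

Some restriction on atoms is necessary. With zero initial values and an atom of mass $1-\eta$ at zero, the series vanishes with probability $(1-\eta)^n$ under every filter.

The results are asymptotic. Our proof uses compactness and gives no rate for $\delta_n$, and we make no claim about performance at small $n$. An explicit rate, an efficient implementation and an unknown number of clusters are left open.

## APPENDIX

## 5 Proof of Theorem 3.2

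### 5.1 Preliminaries

We write $\mathrm{KL}(\cdot)$ for relative entropy with respect to Lebesgue measure on a unit cube. The standard normal distribution function is $\Phi$, and $\gamma_m$ is the standard normal density on $\mathbb R^m$. We use four known facts.

**(F1)** For a stationary process $U$ in $[0,1]$,
$$H(U):=\lim_m m^{-1}\mathrm{KL}(U_1,\dots,U_m)=\sup_m m^{-1}\mathrm{KL}(U_1,\dots,U_m)=\mathbb E\,\mathrm{KL}(U_0\mid U_{<0}).$$
Expected conditional relative entropy is nondecreasing and continuous along increasing $\sigma$-fields (Gray, 2011).

**(F2)** If $V$ is stationary and $A$ is Borel, then almost surely on $\{V_0\in A\}$ there are infinitely many $r$ with $V_{-r},V_{-2r},\dots,V_{-dr}\in A$. This is the multiple recurrence theorem of Furstenberg (1977), applied to the set where the conclusion fails for all $r$ beyond a fixed bound.

**(F3)** A real function on $(0,1)^m$ that is nondecreasing or nonincreasing in each coordinate is Fréchet differentiable almost everywhere (Chabrillac and Crouzeix, 1987).

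Given uniformly bounded functions $\Gamma^n$ of this kind, pass to a subsequence with fixed directions of monotonicity that converges at rational points. Put $\Gamma=\limsup_n\Gamma^n$. At each point $u$ where $\Gamma$ is differentiable,
$$
\limsup_n\sup_{|u'-u|\le\delta}|\Gamma^n(u')-\Gamma(u)-D\Gamma(u)(u'-u)|=o(\delta). \tag{4}
$$
Indeed, cover the ball by finitely many much smaller boxes with rational corners, and bound $\Gamma^n$ on each box by its corner values.

**(F4)** If a map $\Xi$ into $\mathbb R^m$ is injective on a measurable set $\mathcal S\subset\mathbb R^m$ and differentiable at each of its points, then $\int_{\mathcal S}\gamma_m(\Xi)|\det D\Xi|\le1$. This is the area formula (Federer, 1969, 3.1.8 and 3.2.5).

Let $a\ne b$ be stable polynomials, and write $\psi=a/b=\sum_{l\ge0}\psi_lz^l$, so that $\psi_0=1$. Define $C$ by (2), with $|\psi|^2$ in place of $f_\theta/f_{\tilde\theta}$. On the unit circle, $\log|\psi|$ has mean zero and does not vanish identically. The objective in (2) is therefore strictly concave and zero at both ends, and its maximizer $\lambda$ lies in $(0,1)$. The first-order condition gives
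$$
\frac1{2\pi}\int\frac{d\omega}{\lambda+(1-\lambda)|\psi|^2}
=\frac1{2\pi}\int\frac{|\psi|^2\,d\omega}{\lambda+(1-\lambda)|\psi|^2}=1. \tag{5}
$$

Let $\Psi=(\psi_{t-s})$ be the lower triangular $m\times m$ Toeplitz matrix. Let $\mathbf r_1,\dots,\mathbf r_{2m}$ be the rows of the identity followed by the rows of $\Psi$, viewed as column vectors. Put $c_j=\lambda$ for $j\le m$ and $c_j=1-\lambda$ for $j>m$, and define
$$
Q=\sum_jc_j\mathbf r_j\mathbf r_j^T,\qquad \mathbf e_j=\sqrt{c_j}\,Q^{-1/2}\mathbf r_j,\qquad \alpha_j=|\mathbf e_j|^2 .
$$
Then $\sum_j\mathbf e_j\mathbf e_j^T$ is the identity and $\sum_j\alpha_j=\sum_jc_j=m$. As $m\to\infty$,
$$
\frac1{2m}\log\det Q\to C,\qquad \sum_j|\alpha_j-c_j|=o(m). \tag{6}
$$
To check (6), replace $\Psi$ by the circulant matrix with symbol $\psi$. Both claims then follow from Riemann sums and (5). Since $\psi_l$ decays geometrically and $Q\succeq\lambda\,\mathrm{Id}$, the replacement changes $Q$, $Q^{-1}$ and $\Psi Q^{-1}\Psi^T$ by $O(1)$ in Frobenius norm. It therefore changes $\log\det Q$ and $\sum_j|\alpha_j-c_j|$ by $O(\sqrt m)$.

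### 5.2 Reduction to a limit statement

The residuals in Theorem 3.2 satisfy $a(B)x_t=b(B)\tilde x_t$ for $d<t\le n$, with $a=\tilde\phi\vartheta$ and $b=\phi\tilde\vartheta$. Moreover $|a/b|^2=f_\theta/f_{\tilde\theta}$. By compactness of $\Theta$ and continuity of $C$, a sequence of counterexamples to either part of the theorem would contradict the following statement.

**Proposition 5.1.** *Along a sequence $n\to\infty$, let $a_n\to a$ and $b_n\to b$ be stable polynomials of degree at most $d$, with $a\ne b$. Let $x,\tilde x\in\mathbb R^n$ depend on $n$ and satisfy*
$$a_n(B)x_t=b_n(B)\tilde x_t,\qquad d<t\le n. \tag{7}$$
*Suppose that $\max\{M(x),M(\tilde x)\}\to\mu<\infty$. Then $\mu\ge C$. If $\mu=C$ and $x$ has no ties, the distance from normality of the empirical distribution of $x$ tends to zero along a subsequence.*

Steps 1–3 below construct two limiting rank processes and show that neither helps to predict the other. Steps 4 and 5 recover the filter from the derivative of the map between them. Step 6 proves the inequality, and Step 7 treats equality. We pass to subsequences freely, diagonalizing over countable families. Write $\psi^n=a_n/b_n$.

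### 5.3 Proof of Proposition 5.1

**Step 1. The limiting ranks.** Add $\eta2^t$ to $x_t$ and $\eta\psi^n(1/2)2^t$ to $\tilde x_t$. This preserves (7), and $\psi^n(1/2)>0$. For sufficiently small $\eta>0$, it breaks ties in time order and changes no other comparison. If $x$ had no ties, its empirical distribution function changes by at most $1/n$. So we may assume that there are no ties.

Let $U^n_t$ and $V^n_t$ be the ranks of $x_t$ and $\tilde x_t$, divided by $n+1$. Choose increasing homeomorphisms $T_n,\tilde T_n:(0,1)\to\mathbb R$ with
$$x_t=T_n(U^n_t),\qquad \tilde x_t=\tilde T_n(V^n_t).$$
Extend the ranks periodically and choose the time origin uniformly at random. Along a subsequence, they converge in law to a stationary process $(U_t,V_t)_{t\in\mathbb Z}$ in which each $U_t$ and each $V_t$ is uniform.

Every neighborhood of a point in the support has positive lower limiting frequency. Hence, for almost every realization, there are times $t_n$ with $\min(t_n,n-t_n)\to\infty$ and
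$$
(U^n_{t_n+t},V^n_{t_n+t})\to(U_t,V_t)\quad\text{for every }t. \tag{8}
$$

For $m\le k+1$, the conditional entropy in (3) is at most $1/m$ times the entropy of an $m$-block. Thus $mM(x)$ bounds the relative entropy of the binned $m$-block with respect to the uniform law. Coarsen to a fixed dyadic partition, let $n\to\infty$, and then refine the partition. By (F1),
$$
H:=H(U)\le\mu,\qquad \tilde H:=H(V)\le\mu. \tag{9}
$$
In particular, $U$ has absolutely continuous finite-dimensional laws, and $U_0$ has a density given $U_{<0}$. The same holds for $V$.

**Step 2. Reading $V_t$ from $U$.** Fix rationals $v,w\in(0,1)$. Put $\kappa_n=\tilde T_n(v)$, and choose $\rho_n>0$ so that the interval $\{u:|\tilde T_n(u)-\kappa_n|\le\rho_n\}$ has length $w$. We may assume that these intervals converge to a closed interval $A(v,w)$. The limits contain $v$, have length $w$, and increase with $w$. Almost surely no $V_t$ is rational or an endpoint of one of them.

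Choose $r_0$ with $(1+\varrho^{r_0})^d\le3/2$. Call $r\ge r_0$ *good* for $(v,w)$ at time $t$ if $V_{t-r},\dots,V_{t-dr}\in A(v,w)$. We claim that almost surely, for every $t$ and $v$,
$$
\text{some }w\text{ has }V_t\notin A(v,w)\text{ and infinitely many good }r. \tag{10}
$$
Let $w_1$ be the infimum of the $w$ with infinitely many good $r$, and let $w_2=\inf\{w:V_t\in A(v,w)\}$. Empty infima equal 1. By (F2), $w_1\le w_2$. Now $w_1$ is determined by $V_{<t}$. The variable $w_2$ is a function of $V_t$ with null level sets, so it has no atoms given $V_{<t}$. Thus $w_1<w_2$ almost surely, which proves (10).

Write $b_n(z)=\prod_{j=1}^d(1-\varrho_{nj}z)$. For fixed $r\ge r_0$, put
$$
\chi_n(z)=\prod_{j=1}^d(1-\varrho_{nj}^rz)=1+\sum_{j=1}^d\chi_{nj}z^j,\qquad\text{so that }\sum_j|\chi_{nj}|\le\tfrac12 .
$$
The polynomial $b_n(z)$ divides $\chi_n(z^r)$. Write $a_n(z)\chi_n(z^r)/b_n(z)=\sum_{l=0}^{dr}s_{nl}z^l$, and define
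$$\Lambda_n(u_0,\dots,u_{dr})=\sum_ls_{nl}T_n(u_l)-\kappa_n\chi_n(1).$$
Applying the polynomial filter $\chi_n(B^r)/b_n(B)$ to (7) gives, for $dr<t\le n$,
$$
\Lambda_n(U^n_t,\dots,U^n_{t-dr})=(\tilde x_t-\kappa_n)+\sum_{j=1}^d\chi_{nj}(\tilde x_{t-jr}-\kappa_n). \tag{11}
$$

Let $O^\pm=O^\pm(v,w,r)$ be the set of points that have a neighborhood on which $\pm\Lambda_n>\rho_n/2$ for all large $n$. The indicators of these inequalities are monotone in each coordinate. By (4), we may assume that almost every point outside $O^\pm$ has a neighborhood on which the corresponding inequality fails for all large $n$.

Put $\mathbf U_t=(U_t,\dots,U_{t-dr})$, which has a density. If $r$ is good, then along the times in (8) the last sum in (11) is eventually at most $\rho_n/2$ in absolute value. So, almost surely, for every good $r$,
$$
\begin{aligned}
\mathbf U_t\in O^\pm&\ \Longrightarrow\ \pm(V_t-v)>0,\\
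V_t\notin A(v,w)\ \text{ and }\ \pm(V_t-v)>0&\ \Longrightarrow\ \mathbf U_t\in O^\pm .
\end{aligned}\tag{12}
$$
By (10) and (12), $V_t$ is a function of $(U_{\le t},V_{<t})$. The hypotheses are symmetric, so $U_t$ is also a function of $(V_{\le t},U_{<t})$.

**Step 3. A common past.** Let $\mathcal G_t=\sigma(U_{\le t},V_{\le t})$. We show that
$$
\mathbb E\,\mathrm{KL}(U_t\mid\mathcal G_{t-1})=H,\qquad \mathbb E\,\mathrm{KL}(V_t\mid\mathcal G_{t-1})=\tilde H. \tag{13}
$$
List the intervals $A(v,w)$ as $A_1,A_2,\dots$, and put $A_0=\emptyset$. Let $N_t$ be i.i.d. on $\{0,1,\dots\}$, independent of $(U,V)$, with every value having positive probability. Put $Y_t=(N_t,1\{V_t\in A_{N_t}\})$. Given $\eta>0$, we can concentrate $N_t$ at zero enough that $Y_t$ has entropy at most $\eta$.

Suppose that $A(v,w)=A_j$ has infinitely many good $r$ at time $t$. Then almost surely one of them has $N_{t-r}=\dots=N_{t-dr}=j$, so $Y_{<t}$ certifies that it is good. By (10) and (12), $V_t>v$ exactly when some certified pair $(w,r)$ has $\mathbf U_t\in O^+$. Hence $V_t$ is a function of $(U_{\le t},Y_{<t})$, and
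$$H\le\mathbb E\,\mathrm{KL}(U_t\mid\mathcal G_{t-1})\le\mathbb E\,\mathrm{KL}(U_t\mid U_{<t},Y_{<t}).$$
The chain rule for mutual information gives
$$
\sum_{t=1}^m\mathrm{MI}(U_t;Y_{1:t-1}\mid U_{1:t-1})\le\mathrm{MI}(U_{1:m};Y_{1:m})\le m\eta .
$$
Dividing by $m$ and using (F1), we get $\mathbb E\,\mathrm{KL}(U_t\mid U_{<t},Y_{<t})\le H+\eta$. Letting $\eta\to0$ proves the first identity in (13), and the second follows by symmetry.

Let $p_t,\tilde p_t$ be the densities of $U_t,V_t$ given $\mathcal G_{t-1}$. The stationary sequences
$$\iota_t=\log p_t(U_t),\qquad\tilde\iota_t=\log\tilde p_t(V_t)$$
are integrable, with means $H$ and $\tilde H$. By Step 2, $\mathcal G_t=\sigma(\mathcal G_0,U_{1:t})$ up to null sets for $t\ge1$. So the density of $U_{1:m}$ given $\mathcal G_0$, evaluated at $U_{1:m}$, is $\exp(\sum_{t=1}^m\iota_t)$.

**Step 4. The conditional map.** Fix $m$ and a typical past $(U_{\le0},V_{\le0})$. Choose times $t_n$, depending only on this past, such that (8) holds for $t\le0$.

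For $u\in(0,1)^m$, replace $x_{t_n+t}$ by $T_n(u_t)$ for $1\le t\le m$, and recompute $\tilde x$ at those times from (7). Applying $\tilde T_n^{-1}$ to the new values gives
$$
\Gamma^n_t(u)=\tilde T_n^{-1}\Big(\sum_{s=1}^t\psi^n_{t-s}T_n(u_s)+\mathrm{const}_{n,t}\Big). \tag{14}
$$

We claim that $\Gamma^n_t(U_{1:m})\to V_t$, conditionally almost surely. If $V_t>v$, then (10) and (12) provide a $w$ and a good $r>m$ with $\mathbf U_t\in O^+$. Identity (11) holds for the modified sequences, and the times $t-r,\dots,t-dr$ lie in the unchanged past. Eventually the left side exceeds $\rho_n/2$ and the last sum is at most $\rho_n/2$. Hence $\Gamma^n_t(U_{1:m})>v$ eventually. The case $V_t<v$ is the same, and the claim follows.

Apply (F3) to obtain a limit $\Gamma$. Conditionally almost surely, $V_{1:m}=\Gamma(U_{1:m})$ and $\Gamma$ has a lower triangular derivative $J$ at $U_{1:m}$.

Given $\mathcal G_{t-1}$, the variable $V_t$ is a nondecreasing function of $U_t$, and both have densities. Their conditional distribution functions therefore agree at $U_t$ and $V_t$. Differentiating this identity gives
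$$
J_{tt}=\exp(\iota_t-\tilde\iota_t)>0. \tag{15}
$$
We do not need $\Gamma$ to depend measurably on the past. It is used for one past at a time, to prove statements about variables that are defined without it.

**Step 5. Recovering a scale.** For a compact interval $D\subset(0,1)$, let $\Delta_n(D)$ be the length of $T_n(D)$. Let $D_\delta(u)$ be the dyadic interval of length $\delta$ containing $u$. For $s<t\le m$, we claim that
$$
\lim_{\delta\to0}\limsup_n\left|\psi^n_{t-s}\frac{\Delta_n(D_\delta(U_s))}{\Delta_n(D_\delta(U_t))}-\frac{J_{ts}}{J_{tt}}\right|=0. \tag{16}
$$
Suppose that $\psi^n_{t-s}\ge0$ along the subsequence, so that $J_{ts}\ge0$. The other sign is handled by reversing coordinate $s$.

Take intervals $D\subset D_\delta(U_s)$ and $D'\subset D_\delta(U_t)$. Move $u_s$ down across $D$ and $u_t$ up across $D'$, with the other coordinates fixed. By (14), the change in $\Gamma_t^n$ has the sign of
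$$\Delta_n(D')-\psi^n_{t-s}\Delta_n(D).$$
By (4), for large $n$ the same change is $J_{tt}|D'|-J_{ts}|D|+o(\delta)$.

Cut $D_\delta(U_s)$ into $N$ equal pieces and $D_\delta(U_t)$ into $N'$ equal pieces. If $N/N'>J_{ts}/J_{tt}$, the change is positive for every pair of pieces, once $\delta$ is small and $n$ is large. Averaging over the pairs gives
$$\psi^n_{t-s}\,\Delta_n(D_\delta(U_s))/\Delta_n(D_\delta(U_t))<N/N'.$$
The reverse inequality holds if $N/N'<J_{ts}/J_{tt}$. This proves (16).

Before fixing any past, we may arrange that all ratios $\Delta_n(D)/\Delta_n(D')$ for dyadic intervals converge in $[0,\infty]$. Write $u\preceq u'$ if
$$
R(u,u')=\lim_{\delta\to0}\lim_n\frac{\Delta_n(D_\delta(u))}{\Delta_n(D_\delta(u'))}
$$
exists and is finite. This relation is Borel and transitive, and $R$ is multiplicative along chains. By (16), $U_0\preceq U_l$ almost surely for each $l\ge1$ with $\psi_l\ne0$. At least one such $l$ exists, since $a\neq b$.

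The reverse relation also holds. The set $\{u:u\preceq U_0\}$ is contained in $\{u:u\preceq U_{2l}\}$. By stationarity their Lebesgue measures have the same law, so the difference is almost surely null. The point $U_l$ lies in the larger set and has a density given $(U_0,U_{2l})$. Hence $U_l\preceq U_0$ almost surely.

Since $(U_0,U_l)$ has a density, the two points lie almost surely in an equivalence class of positive measure. There are countably many such classes. Choose a point $u_*$ in each, and put $\sigma(u)=\log R(u,u_*)$ on its class. Then $\sigma_t=\sigma(U_t)$ is a finite stationary sequence, and
$$
R(U_s,U_t)=e^{\sigma_s-\sigma_t}\qquad\text{whenever }\psi_{t-s}\ne0. \tag{17}
$$

Define $J^\circ_{ts}=J_{tt}\psi_{t-s}e^{\sigma_s-\sigma_t}$. The matrices $J$ and $J^\circ$ may differ where $\psi_{t-s}=0$. Nevertheless,
$$
\text{a minor of }J\text{ equals that of }J^\circ\text{ whenever the corresponding minor of }\Psi\text{ is nonzero.} \tag{18}
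$$
Indeed, by (16), a minor of $(J_{ts}/J_{tt})$ is the limit of the corresponding minor of $(\psi^n_{t-s})$, multiplied by
$$\prod_{\text{columns }s}\Delta_n(D_\delta(U_s))\Big/\prod_{\text{rows }t}\Delta_n(D_\delta(U_t)).$$
If the minor of $\Psi$ is nonzero, some term of its expansion matches rows with columns through nonzero $\psi_{t-s}$. Applying (17) to the matched pairs gives (18).

**Step 6. Transport.** This step follows Barthe (1998), with $e^{-\sigma_t}$ in the role of a density. For the fixed past, put $\zeta_t=\Phi^{-1}(u_t)$ and $\zeta_{m+t}=\Phi^{-1}(\Gamma_t(u))$, and define
$$
\Xi(u)=\sum_{j=1}^{2m}\sqrt{\alpha_j}\,\zeta_j\mathbf e_j,\qquad
\mathcal D=\tfrac12\Big(\sum_j\alpha_j\zeta_j^2-|\Xi|^2\Big).
$$
The matrix with rows $\mathbf e_j^T$ has orthonormal columns. So $2\mathcal D$ is the squared distance from $(\sqrt{\alpha_j}\zeta_j)_j$ to its range,
$$\mathcal L=\{(\sqrt\lambda\,\mathbf x,\sqrt{1-\lambda}\,\Psi\mathbf x):\mathbf x\in\mathbb R^m\}.$$

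Let $\mathcal S$ be the set where $\Gamma$ is differentiable, takes a value in $(0,1)^m$, and gives an invertible $D\Xi$. We first show that $\Xi$ is injective on $\mathcal S$.

Define $\Xi^n$ in the same way from $\Gamma^n$ and $\psi^n$, with the same $\lambda$. In the coordinates $\mathbf x=(T_n(u_t))_t$, each $\zeta_j$ is a strictly increasing function of $\mathbf r_j^T\mathbf x$. With all quantities taken at index $n$, distinct $u,u'$ give
$$
\big\langle\Xi^n(u)-\Xi^n(u'),\,Q^{1/2}(\mathbf x-\mathbf x')\big\rangle=\sum_j\sqrt{\alpha_jc_j}\,(\zeta_j-\zeta_j')\,\mathbf r_j^T(\mathbf x-\mathbf x')>0 .
$$
Thus the continuous map $\Xi^n$ is injective. For $u\in\mathcal S$, estimate (4) and Brouwer's fixed point theorem show that $\Xi^n$ takes the value $\Xi(u)$ in any fixed small ball around $u$, once $n$ is large. Two points of $\mathcal S$ therefore cannot have the same image.

Next we bound the determinant at $u=U_{1:m}$. In the Cauchy–Binet expansion of $\det D\Xi$, each minor of $J$ is multiplied by the corresponding minor of $\Psi$. By (18), we may replace $J$ by $J^\circ$. Put $h_t=e^{-\sigma_t}$ and $h_{m+t}=J_{tt}h_t$, so that $J^\circ_{ts}=h_{m+t}\psi_{t-s}/h_s$. Then
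$$
\det D\Xi=\det\Big(\sum_j\sqrt{\frac{\alpha_j}{c_j}}\,\frac{h_j}{\gamma_1(\zeta_j)}\,\mathbf e_j\mathbf e_j^T\Big)\frac{(\det Q)^{1/2}}{\prod_{t\le m}h_t}.
$$

For positive $s_j$, we have $\det(\sum_js_j\mathbf e_j\mathbf e_j^T)\ge\prod_js_j^{\alpha_j}$. This is the arithmetic–geometric mean inequality applied to the Cauchy–Binet expansion: the squared determinants of $m$ of the $\mathbf e_j$ sum to 1, and those involving $j$ sum to $\alpha_j$.

Also $\sum_j\alpha_j\log(\alpha_j/c_j)\ge0$, and $\gamma_m(\Xi)=e^{\mathcal D}\prod_j\gamma_1(\zeta_j)^{\alpha_j}$. Using (15), we obtain
$$
\gamma_m(\Xi)\det D\Xi\ \ge\ (\det Q)^{1/2}\,e^{\mathcal D}\,\frac{\prod_jh_j^{\alpha_j}}{\prod_{t\le m}h_t}
=(\det Q)^{1/2}\exp\Big(\mathcal D+W+\sum_{t=1}^m\iota_t\Big),
$$
where
$$
W=W_0-\sum_{t=1}^m(\alpha_t\iota_t+\alpha_{m+t}\tilde\iota_t),\qquad
W_0=\sum_{t=1}^m(\alpha_t+\alpha_{m+t}-1)(\iota_t-\sigma_t).
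$$
In particular $U_{1:m}\in\mathcal S$ almost surely. Since $\exp(\sum_t\iota_t)$ is the conditional density, (F4) gives
$$
\mathbb E\big[e^{\mathcal D+W}\mid\mathcal G_0\big]\le(\det Q)^{-1/2}. \tag{19}
$$

Although $\sigma_t$ need not be integrable, we have $\mathbb EW_0=0$. The coefficients in $W_0$ sum to zero, so $W_0=X_1-X_0$ for a finite stationary sequence $X$. Its ergodic averages therefore tend to zero in probability. Its positive part is integrable, by (19) and $\mathcal D\ge0$. The ergodic theorem now forces its conditional mean given the invariant $\sigma$-field to be zero.

Taking expectations in (19) and applying Jensen's inequality,
$$
H\sum_{t\le m}\alpha_t+\tilde H\sum_{t\le m}\alpha_{m+t}\ \ge\ \tfrac12\log\det Q+\mathbb E\mathcal D. \tag{20}
$$

Put $Z_t=\Phi^{-1}(U_t)$ and $\tilde Z_t=\Phi^{-1}(V_t)$, which are standard normal. By (6), the expected squared distance between $(\sqrt{\alpha_j}\zeta_j)_j$ and $(\sqrt\lambda Z_{1:m},\sqrt{1-\lambda}\tilde Z_{1:m})$ is $o(m)$. The linear map
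$$(\mathbf x,\tilde{\mathbf x})\mapsto\big(\lambda^{-1/2}a(B)\mathbf x_t-(1-\lambda)^{-1/2}b(B)\tilde{\mathbf x}_t\big)_{d<t\le m}$$
vanishes on $\mathcal L$, and its norm is bounded in $m$. Dividing (20) by $m$ and letting $m\to\infty$ therefore gives, for some $c>0$,
$$
\lambda H+(1-\lambda)\tilde H\ \ge\ C+c\,\mathbb E\big(a(B)Z_0-b(B)\tilde Z_0\big)^2. \tag{21}
$$
Together with (9), this proves $\mu\ge C$.

**Step 7. Equality.** If $\mu=C$, then (9) and (21) give $H=\tilde H=C$ and $\tilde Z=\psi(B)Z$.

By spectral factorization, $\lambda+(1-\lambda)|\psi|^2=|P|^2$ on the unit circle, for a real rational function $P$ with no zeros or poles in the closed disc. Jensen's formula allows us to take $P(0)=e^C$. The variable $P(B)Z_t$ has second moment $\lambda\,\mathbb EZ_t^2+(1-\lambda)\,\mathbb E\tilde Z_t^2=1$, and it equals $e^CZ_t$ plus a $\mathcal G_{t-1}$-measurable term. Its expected conditional relative entropy from $N(0,1)$ is thus $H-C=0$. So $Z_t$ is nondegenerate normal given $\mathcal G_{t-1}$, and $U_{1:m}$ has a positive conditional density.

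It follows that, for a typical past,
$$
\Gamma_t(u)=\Phi\Big(\sum_{s=1}^t\psi_{t-s}\Phi^{-1}(u_s)+\mathrm{const}_t\Big)
$$
for almost every $u$. By monotonicity, this identity and the convergence $\Gamma^n\to\Gamma$ hold everywhere.

Choose $s<t$ with $\psi_{t-s}\ne0$. Repeat the cutting argument of Step 5 in the coordinates $\Phi^{-1}(u)$, where $\Phi^{-1}\circ\Gamma_t$ is exactly affine. It gives
$$\Delta_n(\Phi(D))/\Delta_n(\Phi(D'))\to|D|/|D'|$$
for all nondegenerate compact intervals $D,D'\subset\mathbb R$. Hence increasing affine normalizations of $T_n\circ\Phi$ converge pointwise to the identity. The empirical distribution function of the correspondingly normalized $x$ converges to $\Phi$, and the convergence is uniform because $\Phi$ is continuous. This proves Proposition 5.1 and Theorem 3.2. $\square$

## 6 Proofs of Lemma 3.1 and Theorem 3.3

**Proof of Lemma 3.1.** The sequence $\xi$ is uniform over the sequences with prescribed symbol counts. These counts differ by at most one, so their multinomial coefficient is the largest possible. It is therefore at least $L^n/(n+1)^L$.

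There are at most $(n+1)^{L^{k+1}}$ empirical laws of cyclic $(k+1)$-blocks. Fix one, with conditional entropy $h$ and transition probabilities $\hat P$. Every sequence with this empirical law satisfies
$$\prod_{t=k+1}^n\hat P(\xi_t\mid\xi_{t-1},\dots,\xi_{t-k})\ge e^{-nh}.$$
The sum of these products over all sequences is at most $L^k$, so there are at most $L^ke^{nh}$ such sequences. Now sum over the empirical laws with $h\le\log L-s$, and use $L^{k+1}\le\sqrt n$. $\square$

**Proof of Theorem 3.3.** Call individual $i$ *regular* if $M(\varepsilon_i)\le\tau$. Since $\tau\ge n^{-1/4}$, Lemma 3.1 bounds the probability of being irregular by $e^{-n\tau/2}$ for large $n$. Let $\mathcal E$ be the event that fewer than $\tau I$ individuals are irregular. With $N=\lceil\tau I\rceil$,
$$
\Pr(\mathcal E^c)\le\binom IN e^{-n\tau N/2}\le(e/\tau)^Ne^{-n\tau N/2}\le e^{-n\tau^2I/4}\le e^{-n\sqrt I/4}.
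$$
This is negligible at every fixed exponential rate in $n$, and $C$ is bounded on $\Theta^2$.

If $i$ is regular, then $\theta_{z_i}\in\mathcal R_i$. By Theorem 3.2(a), every $\theta\in\mathcal R_i$ satisfies $C(\theta_{z_i},\theta)\le\tau+\delta_n$. By compactness, $\mathcal R_i$ lies in a $\operatorname{dist}$-ball around $\theta_{z_i}$ of deterministic radius $o(1)$.

On $\mathcal E$, every cluster has at least $(\beta-\tau)I\ge\tau I$ regular members, so $\mathcal P$ contains every $\theta_g$. Each point of $\mathcal P$ lies in the region of some regular individual, so $\mathcal P$ is contained in the union of the $G$ small balls. Their centers are at least $2c_0$ apart.

Still on $\mathcal E$, we have $M_i(\hat\theta_i)\le M_i(\theta_{z_i})\le M(\varepsilon_i)$ for every $i$. Theorem 3.2(a) gives
$$M(\varepsilon_i)\ge C(\theta_{z_i},\hat\theta_i)-\delta_n.$$
Thus $\hat\theta_i$ can lie in a wrong ball only if
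$$
M(\varepsilon_i)\ge C_{\min}-o(1). \tag{22}
$$
Regular individuals choose the correct ball, so all the balls are occupied and single linkage separates them exactly. Applying Lemma 3.1 to (22) proves (a). Part (b) follows from $\Pr(\ell>0)\le I\,\mathbb E\ell$.

For (c), suppose that $\hat\theta_i$ lies in a wrong ball on $\mathcal E$. If the empirical distribution function of $\varepsilon_i$ is within $\eta/2$ of $F_i$, Theorem 3.2(b) improves (22) to $M(\varepsilon_i)\ge C_{\min}+\eta''-o(1)$, for a fixed $\eta''>0$.

Otherwise the empirical distribution function deviates from $F_i$ by more than $\eta/2$. This has probability at most $2e^{-n\eta^2/2}$ (Massart, 1990). It is independent of (22), because the ranks and the order statistics of a continuous i.i.d. sample are independent. The error exponent is therefore at least $C_{\min}+\min(\eta'',\eta^2/2)-o(1)$. $\square$

## 7 Proof of Theorem 3.4

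**Reduction to one series.** We use a standard device from clustering lower bounds; see Gao et al. (2018). Let clusters 1 and 2 attain $C_{\min}$. Choose $0<\beta'<\min(\beta/2,1-G\beta)$. Give $N=\lfloor\beta'I\rfloor$ individuals independent uniform labels in $\{1,2\}$. Fix the other labels so that each cluster has at least $\beta I$ fixed members.

Relabel $\hat z$ to agree as well as possible with the fixed labels. Any other relabeling makes at least $\beta I/2\ge N$ errors on the fixed labels, since for some cluster every fixed member is wrong under one of the two relabelings. Hence $I\ell(\hat z,z)$ is at least the number of errors that the relabeled estimator makes on the $N$ random labels.

Let $e_n$ be the Bayes error for one individual, based on the data that the procedure may use. Independence gives
$$
\max_z\mathbb E\,\ell\ge Ne_n/I,\qquad\min_z\Pr(\ell=0)\le(1-e_n)^N. \tag{23}
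$$
It remains to bound $e_n$ from below.

**Part (a).** Use the matrices of Section 5.1 with $m=n$ and $\psi=\phi_2\vartheta_1/(\phi_1\vartheta_2)$. In terms of the $\theta_1$-residual $\mathbf x$ with zero starting values, the two densities are $\pi_1=\gamma_n(\mathbf x)$ and $\pi_2=\gamma_n(\Psi\mathbf x)$. The function $\pi_1^\lambda\pi_2^{1-\lambda}$ is $(\det Q)^{-1/2}$ times the $N(0,Q^{-1})$ density.

Under this normal law, $\log(\pi_1/\pi_2)=\frac12(|\Psi\mathbf x|^2-|\mathbf x|^2)$ has variance $O(n)$, and by (6) it has mean $o(n)$. Jensen's inequality and (6) give
$$
2e_n=\int\min(\pi_1,\pi_2)\ge(\det Q)^{-1/2}\,\mathbb E\,e^{-|\log(\pi_1/\pi_2)|}\ge e^{-n(C_{\min}+o(1))}.
$$
Both claims now follow from (23).

**Part (b).** Identify $w\in\mathbb R^K$ with a polynomial of degree less than $K$, and put $P=\vartheta_1\vartheta_2$. Define
$$
\mathcal A(w)=\Big(\frac1{2\pi}\int\cos(l\omega)\,|P(e^{\mathrm i\omega})w(e^{\mathrm i\omega})|^2\,d\omega\Big)_{0\le l<K}.
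$$
At the constant polynomial 1, the derivative of $\mathcal A$ is a positive multiple of the Gram matrix of the functions $\cos(l\omega)$ under the weight $|P|^2$. So $\mathcal A$ is a diffeomorphism near that point. It is also homogeneous of degree two.

Let $\mathbf s_1,\mathbf s_2$ be the population autocovariance vectors of the two clusters. By scaling up a small ball around 1, we obtain a closed ball $\mathcal B$ near which $\mathcal A$ is a diffeomorphism, and for which the interiors of $\mathbf s_1+\mathcal A(\mathcal B)$ and $\mathbf s_2+\mathcal A(\mathcal B)$ contain a common closed ball $\mathcal B'$.

For $g\in\{1,2\}$, perturb the model as follows. Draw $w$ uniformly from $\mathcal B$, and add the coefficients of $\sqrt n\,\phi_g\vartheta_{3-g}w$ to the first $K+d$ innovations. A Student density $f$ with $\nu$ degrees of freedom satisfies
$$f(x-h)/f(x)\le(2+2h^2/\nu)^{(\nu+1)/2}.$$
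The perturbed law is therefore at most $n^{A_0}$ times the original law, for some fixed $A_0$ and all large $n$.

The perturbation adds the coefficients of $\sqrt n\,Pw$ to the first observations. By the law of large numbers for sample autocovariances, the quadratic map $w\mapsto\mathbf S_i$ converges in probability, in $C^1(\mathcal B)$, to $\mathbf s_g+\mathcal A(w)$. With probability tending to one, it has a bounded Lipschitz constant and, by Brouwer's theorem, its image covers $\mathcal B'$.

Both perturbed laws of $\mathbf S_i$ thus dominate a fixed positive multiple of Lebesgue measure on $\mathcal B'$. It follows that $e_n\ge c\,n^{-A_0}$ for some $c>0$. Applying (23) with $A=A_0+1$ completes the proof. $\square$
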